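\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\setlist[enumerate]{label=(\roman*),nosep}

\title{\textbf{Difference-in-Differences Estimation With a Shadow Variable:\\
A Scalar Proof of Asymptotic Normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
\citet{LM}: their difference-in-differences (DID) estimator for outcomes missing
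not at random (MNAR) is asymptotically normal, with the sandwich variance.
Subtracting a fixed linear combination of the first-step equations reduces the
estimation error, exactly, to the average of one scalar function whose gradient
has mean zero. One inequality and the univariate central limit theorem then
finish the proof. It invokes no M-estimation theory, expands no first-step
estimator and inverts no random matrix. It also displays the influence function.
\end{abstract}

\section{Introduction}

A difference-in-differences (DID) design recovers the average treatment effect
on the treated (ATT) by comparing changes in outcomes across two groups. When
trends are parallel only given covariates, the comparison group can be
reweighted by a propensity score \citep{Abadie,SZ}. A second weight is needed if
some post-treatment outcomes go unreported, and under MNAR that weight depends on
the unreported value. It can still be learned from a \textit{shadow variable}, a
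covariate that predicts the outcome but is excluded from the response
probability \citep{DH,WSK,MT}. \citet{LM} combine the two weights and fit each by
a balancing equation. Their Theorem~1 states that the resulting ATT estimator is
asymptotically normal.

Two standard routes lead to this theorem. The first, taken by Li and Mu, stacks
all the estimating equations and appeals to M-estimation theory. Written out, it
requires a vector expansion, convergence of the sample Jacobian and of its
inverse, and a joint limit law for all parameters, from which one coordinate is
kept; see \citet[Section~6]{NM}. The second, taken by \citet{SZ} for complete
data, expands the ATT estimator and substitutes the influence functions of the
first-step estimators. To reach the sandwich variance in this way, one must
derive two such functions, one nested in the other, because the propensity score
is fitted with estimated response weights. Both routes work out the first-order
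behavior of parameters that are absent from the conclusion.

The tools for avoiding that work are classical. Making an estimating function
insensitive to a nuisance parameter by subtracting other estimating functions
goes back to \citet{Neyman}, and \citet{Randles} showed that an estimated
parameter can be ignored when the relevant mean derivative vanishes. Survey
statisticians use such arguments to linearize calibration and imputation
estimators \citep{DS,KR,KC}; see also \citet[Section~5.3]{Lok}. The closest DID
result is Theorem~3 of \citet{LMa}, for complete data. There, covariate balance
permits the subtraction of any linear function of the covariates, and a weighted
least squares choice removes the effect of estimating the propensity score.
\citet[Remark~2]{LM} make the same subtraction to discuss double robustness. On
its own, it leaves in place the effect of estimating the response model.

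In this paper, we subtract both balancing equations and so remove all first-step
effects at once. We claim no novelty for the device. The contribution is the
proof it gives of Li and Mu's theorem, in which the only remainder to be
controlled is the scalar in Equation~\eqref{eq:bound}. The whole argument,
including the identification formula, is in Appendices~\ref{app:id}
and~\ref{app:main}.

\section{Setup}

We keep the model of \citet{LM}. A unit has outcomes $Y_0$ and $Y_1$ before and
after treatment, integrable potential outcomes $Y_t(d)$, a binary treatment $D$,
and covariates $X=(U,Z)$, where $Z$ is the shadow variable. The indicator $R$
equals one when $Y_1$ is reported. The data are $n$ independent copies of
$(RY_1,Y_0,R,D,X)$, and $\Pn$ denotes a sample average. Write
\[
\Delta Y=Y_1-Y_0,\qquad p=\Pr(D=1),\qquad \pi=\Pr(D=1\mid X),\qquad
q=\Pr(R=1\mid\Delta Y,D,X).
\]
The target is $\tau=\E[Y_1(1)-Y_1(0)\mid D=1]$. We use $\|\cdot\|$ for the
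Euclidean and operator norms.

\begin{assumption}[DID Design]\label{as:did}\leavevmode
\begin{enumerate}
\item $Y_1=Y_1(D)$ and $Y_0=Y_0(0)$. \hfill(Consistency, no anticipation)
\item $\E[Y_1(0)-Y_0(0)\mid D,X]$ depends on $X$ alone. \hfill(Parallel trends)
\item $p>0$, and $\pi\le1-\varepsilon$ a.s.\ for some $\varepsilon>0$.
\hfill(Overlap)
\end{enumerate}
\end{assumption}

\begin{assumption}[Response]\label{as:resp}
Almost surely, $q$ is positive and depends on $(\Delta Y,D,U)$ alone.
\end{assumption}

These follow from Assumptions~1 and~4~(i) of Li and Mu. Their theorem also
assumes that missingness is nonignorable, that $Z$ is relevant, and that a
completeness condition holds. We do not impose these three conditions. The
relevance of $Z$ will matter only through a rank condition that their theorem
assumes as well.

\section{Identification and Estimation}

\subsection{Identification}

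Define the response weight and the treatment weight by
\[
\rho=\frac Rq,\qquad a=\frac{D-\pi}{1-\pi}.
\]

\begin{proposition}\label{prop:id}
Under Assumptions~\ref{as:did} and~\ref{as:resp},
\begin{equation}\label{eq:id}
\E[\rho-1\mid D,X]=0,\qquad \E[\rho a\mid X]=0,\qquad
\E[\rho a\,\Delta Y]=p\tau .
\end{equation}
\end{proposition}

The last identity is the formula in Proposition~2 of Li and Mu, a
response-weighted version of that of \citet{Abadie}. All three are proved in
Appendix~\ref{app:id}.

\begin{remark}
Although we do not need it, the first identity also identifies $q$ without odds
ratios, by the argument of \citet{DH}. It says that
$\E[1/q\mid D,X,R=1]=1/\Pr(R=1\mid D,X)$. Hence, if $q$ and $q'$ belong to models
with the same observed law, then $h=1/q-1/q'$ satisfies $\E[h\mid D,X,R=1]=0$.
Completeness means that, among respondents, zero is the only square-integrable
function of $(\Delta Y,D,U)$ with this property. If $s^2=\E[h^2\mid D,U,R=1]$ is
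a.s.\ finite, completeness applied to $h/(1+s)$ gives $h=0$. This covers the
square-integrable normalized odds ratios of Li and Mu, since each is $1/q-1$
times a positive function of $(D,U)$.
\end{remark}

\subsection{Estimation}

The estimator of Li and Mu is computed as follows.

\smallskip
\noindent\textbf{Step 1:} Choose models $q(\Delta Y,D,U;\alpha,\gamma)$ and
$\pi(X;\beta)$, and let $\rho_\eta$ and $a_\eta$ be the weights they give at
$\eta=(\alpha,\gamma,\beta)$. Li and Mu build the first model from a baseline
probability and an odds ratio; any parametrization is allowed here.

\smallskip
\noindent\textbf{Step 2:} Choose vectors $H=H(D,X)$ and $G=G(X)$ of the same
lengths as $(\alpha,\gamma)$ and $\beta$, and solve
\[
\Pn m_{\hat\eta}=0,\qquad\text{where}\quad
m_\eta=\begin{pmatrix}(\rho_\eta-1)H\\ \rho_\eta a_\eta G\end{pmatrix}.
\]

\noindent\textbf{Step 3:} With $\bar D=\Pn D$, set
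$\hat\tau=\Pn(\rho_{\hat\eta}a_{\hat\eta}\Delta Y)/\bar D$.

\smallskip
Put $f_\eta=\rho_\eta a_\eta\Delta Y-\tau D$. The stacked estimating function for
$(\tau,\eta)$ is $M_\eta=(f_\eta,m_\eta^\top)^\top$. At the true value $\eta^*$,
its mean derivative in $(\tau,\eta)$ and its second moment are
\[
A=\begin{pmatrix}-p&c^\top\\0&J\end{pmatrix},\qquad
B=\E[M_{\eta^*}M_{\eta^*}^\top],\qquad\text{where}\quad
c=\E[\nabla f_{\eta^*}],\quad J=\E[\dot m_{\eta^*}].
\]
Here $\nabla$ denotes a gradient and a dot a Jacobian, both in $\eta$.

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
\begin{enumerate}
\item At $\eta^*$, the two working models equal $q$ and $\pi$.
\item Almost surely, $M_\eta$ is continuously differentiable on a fixed open ball
$N$ centered at $\eta^*$. Moreover, $\E\|M_{\eta^*}\|^2<\infty$ and
$\E\sup_{\eta\in N}\|\dot M_\eta\|<\infty$.
\item $A$ is nonsingular; equivalently, $J$ is nonsingular.
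\item $\Pn m_{\hat\eta}=0$ with probability tending to one, and
$\hat\eta-\eta^*=O_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Parts (i) and (iii) are explicit hypotheses of Li and Mu's theorem. Parts (ii)
and (iv) come from Assumptions~A.1 and~A.2 of \citet{SZ}, which that theorem
imports and which we read as applying to the present models and estimating
functions. Those assumptions require smooth models, asymptotically linear
first-step estimators, a finite second moment and a locally dominated derivative.
Of asymptotic linearity we keep only the rate.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:did}--\ref{as:reg} hold. Put $\lambda^\top=c^\top J^{-1}$
and $\varphi_\eta=f_\eta-\lambda^\top m_\eta$. Then
\[
\sqrt n(\hat\tau-\tau)=\frac{\sqrt n\,\Pn\varphi_{\eta^*}}{p}+o_p(1)
\xrightarrow{d}\mathcal N(0,V_\tau),\qquad
V_\tau=\frac{\E[\varphi_{\eta^*}^2]}{p^2}
=\bigl[A^{-1}B(A^{-1})^\top\bigr]_{11}.
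\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The term $\lambda^\top m_\eta$ can be
subtracted at no cost, because its sample average vanishes at $\hat\eta$. We
choose $\lambda$ to make the mean gradient zero, and then $\hat\eta$ can be
replaced by $\eta^*$ whatever its limit law may be.

\begin{remark}
Splitting $\lambda$ into blocks $(\kappa,\theta)$ gives the augmented weighting
form
\[
\varphi_{\eta^*}=\rho a(\Delta Y-\theta^\top G)-(\rho-1)\kappa^\top H-\tau D.
\]
Since $a=1-(1-D)/(1-\pi)$, the condition $\E[\nabla\varphi_{\eta^*}]=0$ reads
\begin{equation}\label{eq:iv}
\E\left[\frac{\rho(1-D)\nabla_\beta\pi}{(1-\pi)^2}
(\Delta Y-\theta^\top G)\right]=0,\qquad
\E\left[\frac{\rho\,\nabla_{\alpha,\gamma}q}{q}
\bigl\{a(\Delta Y-\theta^\top G)-\kappa^\top H\bigr\}\right]=0,
\end{equation}
with the models differentiated at $\eta^*$. Thus $\theta$ and then $\kappa$ come
from two linear instrumental variable regressions. The first is the
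response-weighted analogue of the regression in \citet{LMa}.
\end{remark}

\begin{remark}
Li and Mu write the equation for $\hat\tau$ with $\bar D$ in the denominator. We
have multiplied through by $\bar D$, so that $M_\eta$ is a function of one
observation, as a sandwich formula requires. Treating $\bar D$ as the constant
$p$ would be incorrect, since it adds $\tau(D-p)$ to $\varphi_{\eta^*}$. For
example, in a logistic propensity model with an intercept, one coordinate of
$\nabla_\beta\pi$ is $\pi(1-\pi)$. The first equations in \eqref{eq:id}
and~\eqref{eq:iv} then give $\E[(1-D)\varphi_{\eta^*}]=0$. Hence
$\varphi_{\eta^*}$ is uncorrelated with $D$, and the variance would be overstated
by $\tau^2(1-p)/p$.
\end{remark}

Finally, the rate in Assumption~\ref{as:reg}~(iv) conceals no difficulty. It is
already a hypothesis of Li and Mu's theorem, so the next result is not needed for
that theorem, but we prove it in Appendix~\ref{app:rate} for completeness.

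\begin{proposition}\label{prop:rate}
Let Assumptions~\ref{as:did}, \ref{as:resp} and~\ref{as:reg}~(i)--(iii) hold.
There is a closed ball $K$ centered at $\eta^*$ in which, with probability
tending to one, $\Pn m_\eta=0$ has exactly one root. This root, and therefore
every consistent root, satisfies Assumption~\ref{as:reg}~(iv).
\end{proposition}

\section{Conclusion}

Because the shadow variable DID estimator solves two balancing equations, it
coincides with a whole linear family of augmented estimators. One member of the
family is insensitive to the first step, and studying that member reduces the
theorem of \citet{LM} to a limit theorem for one scalar average. The estimator is
unchanged, so we refer to their paper for simulations and an application. The
argument relies on the rank condition and does not address shadow variables whose
relevance vanishes, a case studied by \citet{Buecker}.

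\section*{Appendix}
\appendix
\refstepcounter{section}

\subsection{Proof of Proposition~\ref{prop:id}}\label{app:id}

We have $\rho\ge0$ and $\E[\rho\mid\Delta Y,D,X]=1$. Hence, for any integrable
function $k$ of $(\Delta Y,D,X)$, the product $\rho k$ is integrable with
conditional mean $k$. Overlap makes $a$ bounded, so we may take $k=1$, $a$ and
$a\Delta Y$, and replace $\rho$ by $1$ throughout \eqref{eq:id}. The first two
identities follow, since $\E[a\mid X]=0$. For the third,
Assumption~\ref{as:did}~(i) and $aD=D$ give
\[
a\Delta Y=a\{Y_1(0)-Y_0(0)\}+D\{Y_1(1)-Y_1(0)\}.
\]
Given $(D,X)$, the mean of the first term is $a$ times a function of $X$, by
parallel trends. That term therefore has mean zero, and the second has mean
$p\tau$. \qed

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

Proposition~\ref{prop:id} gives $\E[\varphi_{\eta^*}]=0$, and the choice of
$\lambda$ gives $\E[\nabla\varphi_{\eta^*}]=c-J^\top\lambda=0$. Take $n$ so large
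that $N$ has radius greater than $n^{-1/4}$. We work on the event that
$\bar D>0$, $\Pn m_{\hat\eta}=0$ and $\|\hat\eta-\eta^*\|\le n^{-1/4}$, whose
probability tends to one. There,
\begin{equation}\label{eq:exact}
\bar D(\hat\tau-\tau)=\Pn f_{\hat\eta}=\Pn\varphi_{\hat\eta}.
\end{equation}
Let $\omega_n=\sup_{\|\eta-\eta^*\|\le n^{-1/4}}
\|\nabla\varphi_\eta-\nabla\varphi_{\eta^*}\|$. The mean value theorem on the
segment from $\eta^*$ to $\hat\eta$ gives
\begin{equation}\label{eq:bound}
\sqrt n\,\bigl|\Pn\varphi_{\hat\eta}-\Pn\varphi_{\eta^*}\bigr|
\le\sqrt n\,\|\hat\eta-\eta^*\|\,
\bigl(\|\Pn\nabla\varphi_{\eta^*}\|+\Pn\omega_n\bigr).
\end{equation}
The first factor on the right is $O_p(1)$. The second is $o_p(1)$, because
$\Pn\nabla\varphi_{\eta^*}\to0$ by the law of large numbers, and
$\E[\Pn\omega_n]=\E[\omega_n]\to0$ by dominated convergence and
Assumption~\ref{as:reg}~(ii). By \eqref{eq:exact} and \eqref{eq:bound},
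\[
\bar D\sqrt n(\hat\tau-\tau)=\sqrt n\,\Pn\varphi_{\eta^*}+o_p(1).
\]
Since $\bar D\to p$ and $\varphi_{\eta^*}$ has mean zero and finite variance, the
central limit theorem and Slutsky's lemma give the stated expansion and the limit
$\mathcal N(0,\E[\varphi_{\eta^*}^2]/p^2)$.

To match the sandwich formula, let $v=(1,-\lambda^\top)$. Then $vA=(-p,0)$, so the
first row of $A^{-1}$ is $-v/p$. As $\varphi_{\eta^*}=vM_{\eta^*}$, we get
$[A^{-1}B(A^{-1})^\top]_{11}=vBv^\top/p^2=\E[\varphi_{\eta^*}^2]/p^2$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

This is the usual contraction argument behind the inverse function theorem;
compare \citet{Foutz}. By dominated convergence, choose a closed ball
$K\subset N$ of center $\eta^*$ and radius $r>0$ such that
$W=\sup_{\eta\in K}\|J^{-1}(\dot m_\eta-\dot m_{\eta^*})\|$ has mean below $1/2$.
The roots are the fixed points of $T(\eta)=\eta-J^{-1}\Pn m_\eta$. On $K$, the
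derivative of $T$ has norm at most $\|I-J^{-1}\Pn\dot m_{\eta^*}\|+\Pn W$, which
tends to $\E[W]$ by the law of large numbers. Also, $\E[m_{\eta^*}]=0$ by
Proposition~\ref{prop:id}, so $d_n=\|T(\eta^*)-\eta^*\|=O_p(n^{-1/2})$ by
Chebyshev's inequality.

With probability tending to one, therefore, $T$ is $\tfrac12$-Lipschitz on $K$
and $d_n\le r/2$. Then $T$ maps $K$ into itself and has exactly one fixed point
$\hat\eta$ there. From $\|\hat\eta-\eta^*\|\le d_n+\tfrac12\|\hat\eta-\eta^*\|$
we obtain $\|\hat\eta-\eta^*\|\le2d_n$. Any consistent root lies in $K$ with
probability tending to one, and then equals $\hat\eta$. \qed

\end{document}
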